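# The Optimal Asymptotic Approximation Ratio of Online Bin Packing with Finitely Many Item Sizes Is Undecidable and Can Be Transcendental

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Let $R(S)$ be the best asymptotic approximation ratio that an online bin packing algorithm can achieve when all item sizes belong to a known finite set $S$. Exact formulas are known for several families of sets with two sizes, and one would like a method that works for every $S$. We prove that no such method exists. Given 640 rational sizes $S$ and a rational number $r_0$, it is undecidable whether $R(S)\le r_0$. There is also a set of 108 rational sizes for which $R(S)$ is transcendental. Both results follow from a theorem that turns a discounted control problem into a set of item sizes and expresses $R(S)$ exactly in terms of the value of that problem.

**key words:** *bin packing problem, online algorithm, competitive analysis, undecidability, transcendental number*

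## 1. Introduction

In the online bin packing problem, items with sizes in $(0,1]$ arrive one at a time. Each must be put irrevocably into a bin of capacity one before the next is seen. For an input $I$, let $ALG(I)$ be the number of bins that an online algorithm $ALG$ uses, and let $OPT(I)$ be the minimum possible number. Suppose that all sizes come from a finite set $S$ known in advance. The *asymptotic approximation ratio* of $ALG$ and the *optimal ratio* for $S$ are

$$R_{ALG}=\lim_{N\to\infty}\sup\left\{\frac{ALG(I)}{OPT(I)}\;\middle|\;OPT(I)\ge N\right\},\qquad R(S)=\inf_{ALG}R_{ALG}.$$

As usual in competitive analysis, no computational restriction is placed on online algorithms.

Fujiwara, Wanikawa, and Yamamoto [1] began to develop tools for constructing optimal algorithms in this setting. They call an algorithm *max-linear* if its number of bins is, up to a bounded error, the maximum of finitely many linear functions of the item counts. For such algorithms and for complement-closed sets of sizes, they gave $R_{ALG}$ in closed form and used it to tune an algorithm by linear programming. Their stated aim was to extend these tools to more general cases.

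This leads to the question studied here. Can $R(S)$ be determined exactly for every finite set $S$, by mathematical optimization or by any other means?

### 1.1 Our Contribution

The answer is negative, even for a fixed number of rational sizes.

- There is a set $S$ of 108 rational sizes for which $R(S)$ is transcendental (Theorem 2). For this set, no finite linear program with algebraic data has optimal value $R(S)$, and no max-linear algorithm with algebraic coefficients is optimal (Corollary 1).
- For sets $S$ of 640 rational sizes, it is undecidable whether $R(S)$ is at most a given rational number. It is also undecidable whether $R(S)$ is rational (Theorem 3).

Both results come from Theorem 1. We take a discounted Markov decision process with two actions, in a certain normal form, whose controller observes nothing. We construct a set $S$ such that $R(S)$ is an explicit increasing linear fractional function of the value of the process. The proof consists of an adversary and an online algorithm whose bounds match exactly.

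The problem is ordinary one-dimensional bin packing, with no side constraints. The constructed sizes are very small, and their optimal ratios are close to one. We make no claim about the optimal ratio for unrestricted sizes.

### 1.2 Related Work

Gutin, Jensen, and Yeo [2] determined $R(S)$ for two sizes when the larger one exceeds $\frac12$. Epstein and Levin [3] and Fujiwara et al. [4] settled further cases with two sizes. We are not aware of an earlier undecidability result for $R(S)$, or of an earlier finite set with an irrational optimal ratio. The offline problem behaves quite differently: for every fixed number of sizes it is solvable in polynomial time [5].

For unrestricted sizes, the optimal ratio lies between 1.54278 [6] and 1.57829 [7]. A recent preprint reports a small improvement of the upper bound [8]. Linear programming has long been used for lower bounds [9]. Chen, Ye, and Zhang studied schemes that approximate optimal ratios, for bin packing [10] and for scheduling [11]. In [11] they asked how hard it is to decide whether an online algorithm with a given ratio exists. Theorem 3 answers this question for bin packing with given sizes.

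Our source of undecidability is the emptiness problem for probabilistic automata, with the bound on the number of states due to Rote [12]. Madani, Hanks, and Condon [13] used the emptiness problem to prove undecidability for unobservable Markov decision processes, and Sect. 4.2 follows their idea. We also use the standard passage from integer matrices to stochastic ones, which goes back to Turakainen [14], and Kempner's transcendence theorem [15].

Three further devices are standard: encoding vectors in the digits of item sizes [16], proving lower bounds with random inputs [17], and reserving space in a fraction of the bins [2], [18]. The new part is the exact embedding of a control problem into online bin packing.

## 2. Blind Processes and Item Sizes

For a real vector $\boldsymbol x$, we write $\boldsymbol x^+$ and $\boldsymbol x^-$ for its positive and negative parts, so that $\boldsymbol x=\boldsymbol x^+-\boldsymbol x^-$. The same notation is used for numbers and matrices. The norm $\|\boldsymbol x\|$ is the sum of the absolute values of the entries, and $\boldsymbol 1_i$ is the $i$-th unit vector. All vectors are row vectors.

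### 2.1 Blind Processes

We name the two actions 2 and 3, because they will later serve as moduli.

**Definition 1.** *A* blind process *with $h$ states consists of a rational probability vector $\boldsymbol\alpha$ of length $h$, two nonnegative rational $h\times h$ matrices $A_2,A_3$ whose row sums all equal $\frac12$, and a vector $\boldsymbol\rho\in\{18,19,20\}^h$. For $\boldsymbol x\in\mathbb R^h_{\ge0}$, let*

$$v(\boldsymbol x)=\sup_{p_1,p_2,\ldots\in\{2,3\}}\ \sum_{t\ge0}(\boldsymbol xA_{p_1}\cdots A_{p_t})\cdot\boldsymbol\rho .$$

*The* value *of the process is $V=v(\boldsymbol\alpha)$.*

The function $v$ is a supremum of linear functions with coefficients in $[36,40]$. It is therefore positively homogeneous and subadditive, and $36\le V\le40$. For $\boldsymbol x,\boldsymbol x'\ge\boldsymbol 0$ and $p\in\{2,3\}$, we have

$$36\|\boldsymbol x'\|\le v(\boldsymbol x+\boldsymbol x')-v(\boldsymbol x)\le40\|\boldsymbol x'\|,\qquad v(\boldsymbol x)\ge\boldsymbol x\cdot\boldsymbol\rho+v(\boldsymbol xA_p).\tag{1}$$

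We fix a blind process until the end of Sect. 3. We also fix the constants

$$(\ell_2,\ell_3,\ell_5)=(4,9,5),\qquad q_p=\frac{\ell_p}{\ell_p+1}.$$

### 2.2 Item Types

There are $7h+3$ item types: the *seed* (index se), the *bulk item* (index bu), and $7h+1$ types of *tokens*. Each type $j$ has a *modulus* $m_j$, an *effect* $E_j\in\mathbb Q^h\times\mathbb Q^h$, a *reward* $g_j$, and a *count* $c_j$. They are listed in Table 1.

**Table 1** Item types. The index $i$ ranges over the states. Each eraser row stands for two types per state.

| Type | $m_j$ | $E_j$ | $g_j$ | $c_j$ |
|---|---|---|---|---|
| seed | 1 | $(\boldsymbol0,\boldsymbol0)$ | 0 | 1 |
| bulk item | 30 | $(\boldsymbol0,\boldsymbol0)$ | 0 | 0 |
| start move (index st) | 5 | $(\boldsymbol\alpha/q_5,\ \boldsymbol0)$ | 0 | 1 |
| move $(2,i)$ | 2 | $(-\boldsymbol1_i,\ \boldsymbol1_iA_2/q_2)$ | $\rho_i$ | $\rho_i+5$ |
| move $(3,i)$ | 3 | $(-\boldsymbol1_i,\ \boldsymbol1_iA_3/q_3)$ | $\rho_i$ | $\rho_i+10$ |
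| move $(5,i)$ | 5 | $(\boldsymbol1_i/q_5,\ -\boldsymbol1_i)$ | 0 | 12 |
| eraser | 10 or 15 | $(-\boldsymbol1_i,\ \boldsymbol0)$ | 0 | 50 |
| eraser | 10 or 15 | $(\boldsymbol0,\ -\boldsymbol1_i)$ | 0 | 72 |

A multiset of items is a vector $\boldsymbol n$ indexed by the types. We put $E(\boldsymbol n)=\sum_jn_jE_j$ and call its $2h$ entries the *registers*. A real vector $\boldsymbol n$ is *balanced* if $E(\boldsymbol n)=\boldsymbol0$.

Multiply the first $h$ registers by 50 and the others by 72, and add them. By Table 1, every balanced $\boldsymbol n$ satisfies

$$\sum_{\text{tokens }j\ne\mathrm{st}}(c_j-g_j)n_j=60n_{\rm st},\qquad\text{that is,}\qquad\boldsymbol c\cdot\boldsymbol n=n_{\rm se}+61n_{\rm st}+\boldsymbol g\cdot\boldsymbol n.\tag{2}$$

Let $U$ be the set of nonnegative balanced real vectors $\boldsymbol u$ that are supported on tokens and have $u_{\rm st}=1$. It is nonempty because of the erasers, and it is bounded by (2). Thus it is a rational polytope.

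Choose a positive integer $D$ such that, for every vertex $\boldsymbol u$ of $U$, all entries of $D\boldsymbol u$ are integer multiples of 30. Define

$$K_{\boldsymbol u}=1+D\,\boldsymbol c\cdot\boldsymbol u,\qquad K=2\prod_{\text{vertices }\boldsymbol u}K_{\boldsymbol u}.$$

Then $K$ and all the integers $K/K_{\boldsymbol u}$ are congruent to 2 modulo 30. Finally, define

$$\lambda_{\rm se}=1,\qquad\lambda_{\rm bu}=0,\qquad\lambda_{\rm st}=c_{\rm st}+\frac{c_{\rm st}+1/D}{2K},\qquad\lambda_j=c_j+\frac{c_j}{2K}\ \text{ for the other tokens.}$$

### 2.3 Item Sizes

The size of each type will be nearly proportional to an integer *weight*.

**Lemma 1.** *One can compute distinct integers $w_j>2$ with the following properties.*

(a) *For $j\ne\mathrm{bu}$ we have $w_j=m_j\pi_j$, where the $\pi_j$ are pairwise coprime, coprime to $w_{\rm bu}$, and congruent to 1 modulo 30. Moreover, $30\mid w_{\rm bu}$, and $w_j\ge3\lambda_jw_{\rm se}$ for every token $j$.*

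(b) *Let $\boldsymbol b$ be a multiset with $\boldsymbol c\cdot\boldsymbol b\le K$. Then $\boldsymbol w\cdot\boldsymbol b\equiv2\pmod{w_{\rm bu}}$ if and only if $\boldsymbol b$ is balanced, $\boldsymbol c\cdot\boldsymbol b=K$, and $\boldsymbol m\cdot\boldsymbol b\equiv2\pmod{30}$.*

*Proof.* Bulk items play no role in (b), and without them only finitely many $\boldsymbol b$ satisfy $\boldsymbol c\cdot\boldsymbol b\le K$. Multiply all effects by a common denominator to obtain integer vectors $E'_j$. For $j\neq\mathrm{bu}$, let

$$\nu_j=c_j+\sum_{i=1}^{2h}B^iE'_{j,i}.$$

A nonzero polynomial has finitely many roots. Hence we can find an integer $B$ for which every $\nu_j$ is nonzero and, for each of our finitely many $\boldsymbol b$, the equality $\boldsymbol\nu\cdot\boldsymbol b=K$ holds exactly when $\boldsymbol b$ is balanced and $\boldsymbol c\cdot\boldsymbol b=K$.

Let $P>5$ be a prime that exceeds $K$, all $|\nu_j|$, and all $|\boldsymbol\nu\cdot\boldsymbol b-K|$. Set $w_{\rm bu}=30P$. Choose the $\pi_j$ one by one, starting with the seed. We require that $\pi_j\equiv1$ modulo 30 and modulo every earlier choice, and that

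$$Km_j\pi_j\equiv2\nu_j\pmod P.$$

No $\pi_j$ is divisible by $P$, so the Chinese remainder theorem gives arbitrarily large solutions at each step. This yields (a). Part (b) follows by considering $\boldsymbol w\cdot\boldsymbol b$ modulo $P$ and modulo 30. □

Let $C$ be a large common multiple of all the weights. In what follows, the constants hidden by $O(\cdot)$ are independent of $C$ and of the input, and they can be computed from the process using only $36\le V\le40$. We require $C$ to exceed finitely many such constants, so a suitable $C$ can be computed.

Let $k=C/w_{\rm se}$, which is even, and let $\eta=(k-K-\frac12)/2$. The set $S$ consists of the sizes

$$s_j=\frac{\eta w_j+\lambda_j}{\eta C+k}.$$

For large $C$, these are distinct rational numbers in $(0,1)$.

A *packing* is a multiset that fits into one bin. The *excess* of a multiset $\boldsymbol b$ is $e=\boldsymbol w\cdot\boldsymbol b-C$. By the definition of the sizes, $\boldsymbol b$ is a packing if and only if

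$$\boldsymbol\lambda\cdot\boldsymbol b\le k-\eta e.\tag{3}$$

A packing of excess 2 is called *tight*.

**Lemma 2.**

(a) *A multiset of excess at most 0 is a packing and satisfies $\boldsymbol\lambda\cdot\boldsymbol b\le k$. A multiset of excess 1 is a packing if and only if $\boldsymbol\lambda\cdot\boldsymbol b\le\frac{k+K}2+\frac14$. No packing has excess greater than 2.*

(b) *A tight packing $\boldsymbol b$ is balanced and satisfies $\boldsymbol c\cdot\boldsymbol b=K$, $\ b_{\rm st}\le Db_{\rm se}$, and $1\le b_{\rm se}\le K$.*

(c) *The following multisets can be extended to tight packings by adding bulk items: $K$ seeds; and, for any vertex $\boldsymbol u$ of $U$, the multiset $(K/K_{\boldsymbol u})(\boldsymbol1_{\rm se}+D\boldsymbol u)$.*

*Proof.* Part (a) follows from (3), because $\lambda_j\le w_j/w_{\rm se}$ for all $j$, and $k-3\eta<0$ for large $C$.

For excess 2, condition (3) reads $\boldsymbol\lambda\cdot\boldsymbol b\le K+\frac12$. It implies $\boldsymbol c\cdot\boldsymbol b\le K$. By Lemma 1(b), a tight packing is therefore balanced and has $\boldsymbol c\cdot\boldsymbol b=K$. Whenever $\boldsymbol c\cdot\boldsymbol b=K$, we have

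$$\boldsymbol\lambda\cdot\boldsymbol b=K+\frac12+\frac{b_{\rm st}-Db_{\rm se}}{2KD}.\tag{4}$$

Hence $b_{\rm st}\le Db_{\rm se}$. If $b_{\rm se}=0$, then (2) shows that there are no tokens either, contrary to $\boldsymbol c\cdot\boldsymbol b=K$. This proves (b).

Each multiset in (c) is balanced, has total count $K$, and satisfies $\boldsymbol m\cdot\boldsymbol b\equiv2\pmod{30}$. By Lemma 1(b), bulk items can bring its weight to $C+2$. The result is a packing by (4). □

## 3. Theorem for Identifying the Optimal Ratio

**Theorem 1.** *From a blind process with $h$ states, one can compute a set $S$ of $7h+3$ rational sizes and positive integers $C,D,K,k$ with $k>K$ such that*

$$R(S)=1+\frac{2\Lambda(k-K)}{C\Lambda(k-K)+2K},\qquad\text{where }\Lambda=1+(61+V)D\tag{5}$$

*and $V$ is the value of the process. Some online algorithm attains this ratio.*

We use the objects constructed in Sect. 2. Let $r$ denote the right-hand side of (5), and put

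$$\delta=\frac4{C\Lambda(k-K)+2K},\qquad\mu=\Lambda\delta.$$

Both numbers are $O(C^{-2})$, and

$$C(r-1)=2-K\delta=\tfrac12\mu C(k-K).\tag{6}$$

The idea of the proof is as follows. Packing each type separately gives bins of excess 0, while an optimal solution may have bins of excess 2. To achieve ratio $r$, an algorithm must gain an excess of $\delta$ per unit of count. Each seed allows it to gain $\mu$.

The algorithm can stake this gain on a bet that the modulus of the arriving tokens will change. A bin staked during a run of modulus $p$ gains 1 if the bet succeeds, and loses $\ell_p$ if suitable erasers arrive instead. Thus each change of modulus discounts future obligations by the factor $q_p$. The adversary's best strategy is then to control the blind process optimally.

### 3.1 Lower Bound

For $p\in\{2,3,5\}$, define a function $\varphi_p:\mathbb Z\to[0,1]$ of period $p$ by its values at $0,1,\ldots,p-1$:

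$$\varphi_2:\ 0,1;\qquad\varphi_3:\ 0,1,\tfrac12;\qquad\varphi_5:\ 0,1,\tfrac13,\tfrac12,\tfrac23.$$

For each pair $(p,p')$ in Table 2 and every integer $e\le1$,

$$e+\ell_p\varphi_{p'}(e)\le(\ell_p+1)\varphi_p(e).\tag{7}$$

This is immediate for $e\in\{0,1\}$ and for $e\le-\ell_p$. The table covers the remaining cases.

**Table 2** The two sides of (7) for $e=-1,-2,\ldots,1-\ell_p$.

| $(p,p')$ | Left-hand side | Right-hand side |
|---|---|---|
| $(2,5)$ | $\frac53,\ 0,\ -\frac53$ | $5,\ 0,\ 5$ |
| $(3,5)$ | $5,\ \frac52,\ 0,\ 5,\ -5,\ 0,\ -\frac52,\ -5$ | $5,\ 10,\ 0,\ 5,\ 10,\ 0,\ 5,\ 10$ |
| $(5,2)$ | $4,\ -2,\ 2,\ -4$ | $4,\ 3,\ 2,\ 6$ |
| $(5,3)$ | $\frac32,\ 3,\ -3,\ -\frac32$ | $4,\ 3,\ 2,\ 6$ |

**Lemma 3.** *Every online algorithm satisfies $R_{ALG}\ge r$.*

*Proof.* Suppose that $R_{ALG}<r'<r$. Fix $p_1,\ldots,p_T\in\{2,3\}$ and a large integer $N$.

*The random input.* First, $N$ seeds arrive. They are followed by phases with moduli

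$$5,\ p_1,\ 5,\ p_2,\ \ldots,\ p_T,\ 5.$$

The first phase consists of $DN$ start moves. A later phase of modulus $p$ consists of the moves $(p,i)$, in the numbers that exactly empty the registers filled by the preceding phase.

Between a phase of modulus $p$ and the next one, of modulus $p'$, the input *breaks off* with probability $1-q_p$. In that case, erasers of modulus $pp'$ empty all registers, some bulk items arrive, and the input ends. After the last phase, the input always breaks off, using erasers of modulus 10.

There are finitely many outcomes $\boldsymbol n$. In each, the token vector divided by $DN$ is a rational point of $U$ that does not depend on $N$. It is a rational convex combination of the vertices. If $N$ is sufficiently divisible, all item numbers are integers, and the seeds and tokens split into the vertex multisets of Lemma 2(c). We supply exactly the bulk items that complete these to tight packings. Therefore

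$$OPT=\frac{\boldsymbol c\cdot\boldsymbol n}K,\qquad\boldsymbol w\cdot\boldsymbol n=(C+2)\,OPT.$$

The factors $1/q_p$ in Table 1 cancel the probabilities of continuing. Thus the expected reward of the phase for $p_{t+1}$ is $DN(\boldsymbol\alpha A_{p_1}\cdots A_{p_t})\cdot\boldsymbol\rho$. By (2),

$$\mathbb E[OPT]=\frac{N\Lambda'}K,\qquad\text{where }\Lambda'=1+D\Bigl(61+\sum_{t=0}^{T-1}(\boldsymbol\alpha A_{p_1}\cdots A_{p_t})\cdot\boldsymbol\rho\Bigr).$$

The total excess of the bins of $ALG$ is $\boldsymbol w\cdot\boldsymbol n-C\cdot ALG$. For large $N$, its expectation is therefore at least

$$(C+2-Cr')\,N\Lambda'/K.\tag{8}$$

We now bound the same expectation from above.

*Bins with seeds.* By Lemma 2, a bin with $a$ seeds has $a\le K$ if its excess is 2, and $a\le(k+K)/2$ if its excess is 1. In all cases $a\le k$, since a seed has size $1/k$. Its final excess is thus at most $2(k-a)/(k-K)$.

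The seeds alone form an input with optimum $N/k$, so for large $N$ they occupy at most $r'N/k$ bins. By (6), the total final excess of these bins is at most

$$\frac{2(r'-1)N}{k-K}\le\mu N.$$

*Bins without seeds.* By Lemma 2(b), such a bin has excess at most 1. At the end of a phase of modulus $p$, give a seedless bin of weight $X$ the potential $\varphi_p(X)$. A bin opened during this phase has potential 0.

Suppose that the next phase has modulus $p'$. Let $e$ be the largest integer with $e\le1$ and $e\equiv X\pmod{pp'}$. If the input breaks off, all further weights are multiples of $pp'$, and so is $C$. The final excess of the bin is then at most $e$. If the input continues, the next potential of the bin is $\varphi_{p'}(e)$. By (7),

$$(1-q_p)e+q_p\varphi_{p'}(e)\le\varphi_p(X).$$

After the last phase, all further weights are multiples of 5, so the final excess is at most $\varphi_5(X)$. A bin opened after the input breaks off has weight divisible by 5, and hence excess at most 0. By induction over the phases, the expected total final excess of the seedless bins is at most 0.

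*Conclusion.* Comparing these bounds with (8) and using (6), we get

$$(C+2-Cr')\Lambda'\le K\mu=(C+2-Cr)\Lambda.$$

We can choose $p_1,\ldots,p_T$ so that $\Lambda'$ is arbitrarily close to $\Lambda$. This contradicts $r'<r$. □

### 3.2 Stock Bins and Fractional Plans

Our algorithm keeps partly filled bins, called *stock bins*. A stock bin with *gap* $\gamma$ is *made* by filling an empty bin to weight $C-\gamma$ with items of one type. It is later *closed* by adding items of one type. Its resulting excess is the *payoff*. Table 3 lists the five kinds of stock bins.

**Table 3** Stock bins.

| Kind | Gap | Made by | Closed by | Payoff |
|---|---|---|---|---|
| se | $G=C-Kw_{\rm se}$ | seeds | bulk items | 2 |
| bu | $\gamma_{\rm bu}$ | bulk items | seeds | 1 |
| | | | any token | 0 |
| $p\in\{2,3,5\}$ | $\gamma_p$ | any move of modulus $p$ | any token with $p\nmid m_j$ | 1 |
| | | | any move of modulus $p$ | 0 |
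| | | | any eraser with $p\mid m_j$ | $-\ell_p$ |

**Lemma 4.** *There are gaps $\gamma_{\rm bu},\gamma_2,\gamma_3,\gamma_5$, independent of $C$, for which all operations in Table 3 are possible.*

*Proof.* Kind se is covered by Lemma 2(c).

Let $\gamma_{\rm bu}$ be a positive common multiple of all non-seed weights with $\gamma_{\rm bu}\equiv-1\pmod{w_{\rm se}}$. A closed bin of kind bu has $\boldsymbol\lambda\cdot\boldsymbol b=O(1)$, so it is a packing by Lemma 2(a).

For kind $p$, let $e_j$ be the payoff prescribed for token $j$. By the Chinese remainder theorem, choose $\gamma_p>9$ with

$$\gamma_p\equiv0\pmod p,\qquad\gamma_p\equiv-1\pmod{30/p},\qquad\gamma_p\equiv-e_j\pmod{\pi_j}\ \text{ for all tokens }j.$$

Modulo 30 we then have $(\gamma_2,\gamma_3,\gamma_5)\equiv(14,9,5)$, which gives $m_j\mid\gamma_p+e_j$ in every case. Hence $w_j\mid\gamma_p+e_j$. In particular, the weight of every move of modulus $p$ divides $C-\gamma_p$. A closed bin of kind $p$ contains only tokens, so Lemma 1(a) gives $\boldsymbol\lambda\cdot\boldsymbol b\le(C+1)/(3w_{\rm se})\le k/2$. It is therefore a packing. □

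A *plan* is an online rule that, on each arrival, makes and closes nonnegative real amounts of stock. It must obey three conditions:

- It uses only operations that Table 3 allows for the type of the arriving item.
- The total amount made and closed on one arrival is at most $1/C$.
- The stock of each kind stays nonnegative.

The *profit* of a plan on an input is its total payoff minus the total gap of its remaining stock.

**Lemma 5.** *For every plan there is an online algorithm such that, on every input with item vector $\boldsymbol n$,*

$$C\cdot ALG\le\boldsymbol w\cdot\boldsymbol n-\mathrm{profit}+C_0,$$

*where $C_0$ does not depend on the input.*

*Proof.* The items of each type are used in consecutive *jobs*. A job makes one stock bin, closes one stock bin, or fills an empty bin to weight $C$. Each job takes at most $C$ items.

For each type and each of its operations, the *lag* is the amount planned so far minus the number of jobs started. Suppose that an item arrives and its type has no unfinished job. If some operation of this type has lag at least 1, we start such a job. Otherwise we start filling an empty bin to weight $C$.

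For one type, let the *backlog* be the number of items needed to finish the current job, plus the sum of the lags multiplied by the corresponding job lengths. An arrival adds at most 1 to the backlog through the plan, and removes 1 by supplying an item. The backlog can thus grow only when a job of the third sort starts, and at that moment all lags are below 1. Hence all lags are bounded independently of the input.

If a closing job finds no completed stock bin of its kind, it uses an empty bin instead. The number of closing jobs started for a kind is at most the planned amount made of that kind. This amount exceeds the number of completed making jobs by at most a constant. So an empty bin is substituted only a bounded number of times.

Consequently, the total excess $\boldsymbol w\cdot\boldsymbol n-C\cdot ALG$ differs from the profit by a bounded amount. □

### 3.3 The Plan

The plan is the sum of three rules, each of which keeps its own stock. Below, $\boldsymbol n$ is the vector of the items received so far. Each rule makes and closes an amount $O(\delta)=O(C^{-2})$ per arrival, so the limit $1/C$ is respected.

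**Rule A (seeds and bulk items).** Let

$$z=z(\boldsymbol n)=\boldsymbol c\cdot\boldsymbol n-\frac{K}{C+2}\,\boldsymbol w\cdot\boldsymbol n.$$

A bulk item decreases $z$. For large $C$, every other item increases it, and a seed increases it by $\zeta=(G+2)/(C+2)\ge\frac12$. The rule keeps its stocks $I_{\rm bu}$ and $I_{\rm se}$ at

$$I_{\rm bu}=\frac{\mu z^-}\zeta,\qquad I_{\rm se}\le\frac{\mu z^+}{2\zeta}.$$

A bulk item makes stock of kind bu and closes stock of kind se as far as these conditions require. A token closes stock of kind bu as required. For a seed, let $\theta\in[0,1]$ be the fraction of the increase of $z$ that lies below zero. The seed closes $\theta\mu$ of kind bu and makes $(1-\theta)\mu/2$ of kind se.

The total payoff is $\mu n_{\rm se}-2I_{\rm se}$. Hence the profit of Rule A is

$$\mu n_{\rm se}-(G+2)I_{\rm se}-\gamma_{\rm bu}I_{\rm bu}\ \ge\ \mu n_{\rm se}-\tfrac12\mu(C+2)z^+-O(\delta)z^-.\tag{9}$$

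**Rule B (negative registers).** A move $(p,i)$ subtracts 1 from one register, its *source*. Its *overdraft* $\beta\in[0,1]$ is the resulting increase in the negative part of that register. The move makes $40\delta\beta$ of kind $p$ and attaches this stock to the source. Whenever a token increases a register, it closes attached stock until the attached amount is at most $40\delta$ times the negative part of the register.

The first $h$ registers are sources of moves of moduli 2 and 3, and only moves of modulus 5 increase them. For the other registers the roles are reversed. So every closing has payoff 1. The remaining stock is at most $40\delta\|E(\boldsymbol n)\|$. Writing $\sum\beta$ for the sum of all overdrafts, the profit of Rule B is at least

$$40\delta\sum\beta-O(\delta)\|E(\boldsymbol n)\|.\tag{10}$$

**Potentials.** The third rule uses the following functions of $\boldsymbol x,\boldsymbol y\in\mathbb R^h_{\ge0}$:

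$$\Phi_p(\boldsymbol x,\boldsymbol y)=\boldsymbol x\cdot\boldsymbol\rho+v(\boldsymbol xA_p+q_p\boldsymbol y)\quad(p=2,3),\qquad\Phi_5(\boldsymbol x,\boldsymbol y)=v(q_5\boldsymbol x+\boldsymbol y),$$

and $\Psi=\max\{\Phi_2,\Phi_3,\Phi_5\}$. During the input, we evaluate them at $(\boldsymbol x,\boldsymbol y)=E(\boldsymbol n)^+$.

We also give each token a *credit*. It is $V$ for a start move, $40\beta-g_j$ for any other move $j$, and 0 for an eraser. Its absolute value is at most 40.

**Lemma 6.**

(a) *We have $\Phi_p\ge q_p\Psi$ for $p=2,3,5$.*

(b) *A token changes each of $\Phi_2,\Phi_3,\Phi_5,\Psi$ by at most 88. An eraser increases none of them.*

(c) *The change in $\Phi_p$ caused by a move of modulus $p$ is at most the credit of that move.*

*Proof.* (a) By (1),

$$\Psi\le v(\boldsymbol y)+40\|\boldsymbol x\|,\qquad\Psi\le v(\boldsymbol x)+40\|\boldsymbol y\|.$$

Also by (1), $\Phi_p\ge q_pv(\boldsymbol y)+36\|\boldsymbol x\|$ for $p=2,3$, and $\Phi_5\ge q_5v(\boldsymbol x)+36\|\boldsymbol y\|$. The claim follows from $40q_p\le36$.

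(b) The functions are nondecreasing, with slope at most 40 in each coordinate, and $\|E_j\|\le\frac{11}5$ for every $j$.

(c) For a start move, this follows from the monotonicity and subadditivity of $v$. For another move $j$, first add $\beta$ to the source coordinate of $E(\boldsymbol n)^+$. This raises $\Phi_p$ by at most $40\beta$ and makes that coordinate at least 1. Then add $E_j$. By the definition of $\Phi_p$, this lowers it by exactly $g_j$. The resulting vector is coordinatewise at least the new value of $E(\boldsymbol n)^+$. □

**Rule C (changes of modulus).** The rule holds stock $\delta J_p$ of each kind $p\in\{2,3,5\}$. Let $J=J_2+J_3+J_5$. The rule also keeps an account $W$. All these numbers start at 0. We will maintain the following invariants:

1. $W+J\ge\Psi$.
2. $W+J-J_p\ge\Phi_p$ for $p=2,3,5$.
3. $W\ge\ell_2J_2+\ell_3J_3+\ell_5J_5$.
4. $J\le\Psi$.

Seeds and bulk items change nothing. When a token arrives, its credit is added to $W$. If it is a move of modulus $p$, it then makes $128\delta$ of kind $p$.

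Next, the token closes stock continuously. A move closes the other kinds before its own, and an eraser uses any order. For each amount $\delta$ closed, a move adds its payoff from Table 3 to $W$. An eraser that closes $\delta$ of kind $p$ adds $-\ell_p$, which is at most its true payoff. Closing stops when $300\delta$ has been closed, when no stock remains, or when continuing would violate Invariant 1 or 2.

**Lemma 7.** *Rule C maintains Invariants 1–4.*

*Proof.* Invariants 1 and 2 hold when closing begins. For an eraser, this follows from Lemma 6(b). For a move of modulus $p$, Invariant 2 for $p$ follows from Lemma 6(c). The other inequalities hold because $J_p$ has grown by $128=40+88$. The stopping rule then preserves Invariants 1 and 2.

It remains to check Invariants 3 and 4. If no stock remains, they follow from Invariant 1 and $\Psi\ge0$. If $300\delta$ was closed, then $J$ has fallen by more than 88, so Invariant 4 holds.

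Consider an eraser. It leaves $W-\sum_p\ell_pJ_p$ unchanged, so Invariant 3 holds. If it was stopped by Invariant 1 or 2, then one of these holds with equality, and so $W\le\Psi$. Invariant 3 now gives $J\le W\le\Psi$.

Consider a move of modulus $p$. If it closed $300\delta$, then $W-\sum_{p'}\ell_{p'}J_{p'}$ has changed by at least $-40-9\cdot128+4\cdot300>0$, so Invariant 3 holds.

Finally, suppose that the move was stopped by Invariant 1 or 2. Closing another kind has payoff 1 and decreases none of their left-hand sides. Hence only kind $p$ remains. Closing kind $p$ does not affect Invariant 2 for $p$, and Invariant 2 for the other kinds now follows from Invariant 1. Therefore $J=J_p=\Psi-W$. Invariant 2 and Lemma 6(a) give $W\ge\Phi_p\ge q_p\Psi$. Thus

$$\ell_pJ_p\le\ell_p(1-q_p)\Psi=q_p\Psi\le W\qquad\text{and}\qquad J\le\Psi.\qquad\square$$

By Invariant 3 we have $W\ge0$, so the total payoff of Rule C is at least $-\delta$ times the sum of the credits. By Invariant 4, its remaining stock is at most $40\delta\|E(\boldsymbol n)\|$. Its profit is therefore at least

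$$\delta\Bigl(\boldsymbol g\cdot\boldsymbol n-Vn_{\rm st}-40\sum\beta\Bigr)-O(\delta)\|E(\boldsymbol n)\|.\tag{11}$$

### 3.4 Number of Bins Used by the Algorithm

Let $ALG$ be the algorithm that Lemma 5 gives for this plan. Define

$$\Gamma(\boldsymbol n)=\Lambda n_{\rm se}+\boldsymbol g\cdot\boldsymbol n-Vn_{\rm st}.$$

Adding (9), (10), and (11), we obtain $C\cdot ALG\le F(\boldsymbol n)+C_0$, where

$$F(\boldsymbol n)=\boldsymbol w\cdot\boldsymbol n-\delta\Gamma(\boldsymbol n)+\tfrac12\mu(C+2)z(\boldsymbol n)^++M\delta\bigl(z(\boldsymbol n)^-+\|E(\boldsymbol n)\|\bigr)$$

for a positive constant $M=O(1)$. The function $F$ is subadditive and positively homogeneous. It thus suffices to bound it on single bins.

**Lemma 8.** *Every packing $\boldsymbol b$ satisfies $F(\boldsymbol b)\le Cr$.*

*Proof.* Let $e$ be the excess of $\boldsymbol b$, let $c=\boldsymbol c\cdot\boldsymbol b$, and let $t$ be the number of tokens in $\boldsymbol b$.

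Suppose that $e=2$. Lemma 2(b) gives $z(\boldsymbol b)=0$ and $E(\boldsymbol b)=\boldsymbol0$. From $Db_{\rm se}\ge b_{\rm st}$ and (2), we get

$$\Gamma(\boldsymbol b)\ge b_{\rm se}+61b_{\rm st}+\boldsymbol g\cdot\boldsymbol b=K.$$

Hence $F(\boldsymbol b)\le C+2-K\delta=Cr$.

If $e\le1$ and $z(\boldsymbol b)<0$, then $F(\boldsymbol b)\le C+1+O(\delta C)\le Cr$ for large $C$.

From now on, let $e\le1$ and $z(\boldsymbol b)\ge0$. Expanding $F$ and using (6) gives

$$F(\boldsymbol b)-Cr=e\bigl(1-\tfrac12\mu K\bigr)-\tfrac12\mu C(k-c)+\delta\bigl(\Lambda c-\Gamma(\boldsymbol b)+M\|E(\boldsymbol b)\|\bigr).\tag{12}$$

Seeds and bulk items contribute nothing to the last term, so it is at most $M'\delta t$ with $M'=O(1)$. We will also use $\boldsymbol\lambda\cdot\boldsymbol b\ge c+t/(2K)$ and $\mu\ge\delta$.

If $e\le0$, then $k-c\ge t/(2K)$ by Lemma 2(a). Hence (12) is at most $\delta t\,(M'-C/(4K))\le0$.

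If $e=1$, let $\Delta=(k+K)/2-c$. This is an integer, and Lemma 2(a) gives $\Delta\ge t/(2K)-\frac14$. In particular $\Delta\ge0$. If $\Delta\ge1$, then $t\le3K\Delta$. By (6), the expression (12) is then at most

$$\tfrac12K\delta-\tfrac12\mu C\Delta+M'\delta t\ \le\ \delta\Delta\bigl(\tfrac12K+3KM'-\tfrac12C\bigr)\ \le\ 0.$$

The remaining case is $e=1$ and $\Delta=0$. Here $\boldsymbol\lambda\cdot\boldsymbol b-c\le\frac14$, so the tokens have total count at most $K/2$, and $b_{\rm se}\ge k/2$. Thus $\boldsymbol b'=2\boldsymbol b-k\boldsymbol1_{\rm se}$ is a multiset. It has excess 2 and $\boldsymbol\lambda\cdot\boldsymbol b'\le K+\frac12$, so it is a tight packing. The packing $k\boldsymbol1_{\rm se}$ has excess 0. By the earlier cases,

$$2F(\boldsymbol b)\le F(\boldsymbol b')+F(k\boldsymbol1_{\rm se})\le2Cr.\qquad\square$$

*Proof of Theorem 1.* Apply Lemma 8 to the bins of an optimal solution. By subadditivity, $F(\boldsymbol n)\le Cr\cdot OPT$. Hence $ALG\le r\cdot OPT+C_0/C$ on every input. Together with Lemma 3, this gives $R_{ALG}=R(S)=r$. □

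## 4. Application to Transcendence and Undecidability

By Theorem 1, $R(S)$ is a strictly increasing linear fractional function of $V$ with rational coefficients. In particular, $R(S)$ is transcendental exactly when $V$ is. It is convenient to describe the processes we need by integer matrices.

An *integer system* of dimension $l$ consists of a nonzero vector $\boldsymbol a\in\mathbb Z^l$, two integer $l\times l$ matrices $M_2,M_3$, and an integer $N\ge2$ that is at least twice the norm of every row of these matrices. For an infinite word $p_1p_2\cdots$ over $\{2,3\}$, the *output* $o_t$ at time $t$ is the last entry of $\boldsymbol aM_{p_1}\cdots M_{p_t}$. Note that $|o_t|\le\|\boldsymbol a\|(N/2)^t$. The *value* of the system is the supremum of $\sum_{t\ge0}N^{-t}o_t$ over all words.

**Lemma 9.** *From an integer system of dimension $l$ and value $Y$, one can compute a blind process with $2l+1$ states and value $38+Y/\|\boldsymbol a\|$.*

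*Proof.* Take a positive and a negative copy of each coordinate, and one sink state. Let $\boldsymbol\alpha=(\boldsymbol a^+,\boldsymbol a^-,0)/\|\boldsymbol a\|$. On the first $2l$ states, let $A_p$ be

$$\frac1N\begin{pmatrix}M_p^+&M_p^-\\M_p^-&M_p^+\end{pmatrix}.$$

Use the sink column to bring every row sum, including that of the sink, to $\frac12$. Give the positive copy of the last coordinate reward 20, its negative copy reward 18, and all other states reward 19.

The difference between the positive and negative copies is multiplied by $M_p/N$ at each step. Hence the $t$-th term in Definition 1 equals $19\cdot2^{-t}+N^{-t}o_t/\|\boldsymbol a\|$. □

### 4.1 A Transcendental Optimal Ratio

Kempner [15] proved that, for every integer $N\ge2$, the number

$$\kappa_N=\sum_{i\ge0}N^{-2^i}\in(0,1)$$

is transcendental.

**Theorem 2.** *There is a set $S$ of 108 rational item sizes such that $R(S)$ is transcendental.*

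*Proof.* Consider a clock $t$ and a deadline $\tau$, initially $t=0$ and $\tau=1$. Each letter first increases $t$ by one. Letter 2 then outputs 0. Letter 3 outputs $1-2(t-\tau)^2$ and then doubles $\tau$. These operations are integer linear maps on the vector

$$(1,\ t,\ \tau,\ t^2,\ t\tau,\ \tau^2,\ \text{output}).$$

With initial output 0 and any sufficiently large $N$, we obtain an integer system of dimension 7. We call it the *deadline system*.

The word that has letter 3 exactly at times $1,2,4,8,\ldots$ earns $\kappa_N$. We claim that no word earns more. All outputs are at most 1. Let $t$ be the first time at which another word differs from this one.

- If it has letter 3 at time $t$, it outputs at most $-1$. From time $t$ on, it then earns at most $N^{-t}(-1+\frac1{N-1})\le0$.
- If it has letter 2 at time $t$, it earns at most $N^{-t}/(N-1)$ from then on. The original word earns $N^{-t}$ at time $t$ alone.

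So the value is $\kappa_N$. Lemma 9 gives a blind process with 15 states and a transcendental value. Theorem 1 then gives a set of $7\cdot15+3=108$ sizes. □

**Corollary 1.** *For the set $S$ of Theorem 2, no finite linear program with real algebraic data has optimal value $R(S)$. No max-linear algorithm with algebraic coefficients has ratio $R(S)$.*

*Proof.* The optimal value of a finite linear program lies in the field generated by its data, which proves the first claim.

Suppose that an algorithm uses $\max_i\boldsymbol a^{(i)}\cdot\boldsymbol n$ bins up to a bounded error. Its ratio is the maximum of $\boldsymbol a^{(i)}\cdot\boldsymbol b$ over all $i$ and all packings $\boldsymbol b$. The upper bound follows by summing over the bins of an optimal solution, and the lower bound by repeating a maximizing packing. This maximum is algebraic if the vectors $\boldsymbol a^{(i)}$ are. □

### 4.2 Undecidability

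We use the following result of Rote [12, Theorem 1(c)]. The input consists of two rational stochastic $18\times18$ matrices, a rational starting distribution, and an accepting state. It is undecidable whether some word over the two letters is accepted with probability greater than $\frac1{18}$.

**Theorem 3.** *Given a set $S$ of 640 rational item sizes and a rational number $r_0$, it is undecidable whether $R(S)\le r_0$. This remains so under the promise that either $R(S)=r_0$, or $R(S)$ is transcendental and greater than $r_0$.*

*Proof.* Take an automaton as above, and name its letters 2 and 3. Clear the denominators of the starting distribution and the matrices to obtain $\boldsymbol a_0,B_2,B_3$. Let $\boldsymbol f$ have entry 17 at the accepting state and $-1$ elsewhere. For a word $\omega=p_1\cdots p_t$, the integer

$$H(\omega)=(\boldsymbol a_0B_{p_1}\cdots B_{p_t})\cdot\boldsymbol f$$

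is positive exactly when $\omega$ is accepted with probability greater than $\frac1{18}$.

We build an integer system with three blocks of coordinates, of dimensions 19, 19, and 7. Only one block is nonzero at any time. Initially, the first block holds $(\boldsymbol a_0,1)$.

- If the first block is active, letter 2 moves its content to the second block.
- If the second block is active, letter $p$ moves its content back to the first block and multiplies its first 18 coordinates by $B_p$.
- If the first block is active and the word $\omega$ has been simulated so far, letter 3 clears that block and starts the deadline system in the third block. The output at this step is $H(\omega)-1$.
- Once the third block is active, it runs as the deadline system.

These maps are linear over the integers, because the 19th coordinate of the first two blocks supplies the constant 1. Choose $N$ large enough for the resulting matrices.

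A word that never starts the third block earns 0. Among the words that start it after simulating $\omega$, the best earns

$$N^{-(2|\omega|+1)}\bigl(H(\omega)-1+\kappa_N\bigr).\tag{13}$$

If $H(\omega)\le0$ for all $\omega$, then (13) is always negative, and the value of the system is 0. Otherwise (13) is positive for some $\omega$. Since (13) tends to 0 as $|\omega|\to\infty$, the supremum is then attained. The value is therefore positive and transcendental.

The dimension is 45. Lemma 9 gives a process with 91 states, and Theorem 1 gives a set $S$ of $7\cdot91+3=640$ sizes. Let $r_0$ be the rational number obtained by putting $V=38$ in (5). In the first case $R(S)=r_0$. In the second case $R(S)$ is transcendental and greater than $r_0$. □

## 5. Concluding Remarks

The exact solutions known for two item sizes cannot be extended to a general procedure. With a fixed number of rational sizes, online bin packing already expresses an undecidable control problem, and its optimal ratio need not be algebraic.

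The input distribution in Lemma 3 does not depend on the algorithm, and all estimates in that proof also hold in expectation over the algorithm's random choices. Theorems 1–3 therefore remain true for randomized algorithms against an oblivious adversary.

Two questions remain open. First, we have not tried to minimize the numbers 108 and 640, and we do not know the smallest number of sizes for which $R(S)$ can be irrational or its comparison undecidable. Second, our sets are not complement-closed in the sense of [1]: a bin of bulk items of weight $C$ is not full, yet it admits no further item. We do not know whether $R(S)$ can be determined exactly for every complement-closed set.
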